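# The number of turn angles sets the speed limit of undirected navigation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A swimmer that chooses how far to turn, but not which way, climbs a gradient faster if it has more turn angles available. Here we determine what each angle is worth. Our agent has a diffusing heading, which it corrects by instantaneous turns in uniformly random directions, at rates set by its present heading. For any fixed number $K$ of angles, we prove that the least information rate needed to climb within a fraction $\varepsilon$ of full speed is of order $\varepsilon^{-\beta}\ln(1/\varepsilon)$ as $\varepsilon\to0$. The exponent is $\beta=1+1/(2^{K+1}-2)$ in two dimensions and $\beta=1+1/K$ in three, and one formula covers all dimensions. The same exponent governs the least frequency of turning, even with unlimited memory and information. In the plane, $\log_2\ln(1/\varepsilon)+O(1)$ angles are necessary and sufficient to reach information rate $O(1/\varepsilon)$, the order attained by directed steering. In three dimensions, reaching this rate up to logarithmic factors takes of order $\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ angles, even if each angle is replaced by an arbitrary distribution of angles.

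## Introduction

Swimming bacteria have small repertoires of turns. Some only tumble, some only reverse, and some combine reversals with right-angle flicks [1]. How much speed does an organism lose by having so few manoeuvres? And how much would it gain from one more?

Betancourt et al. [2], building on [3], introduced a model in which these questions are precise. An agent maximises its speed up a gradient, given the rate at which information passes from its heading to its actions. For turns of random direction, they argued from analyticity that the optimal planar strategy uses finitely many angles. They also found numerically, in two and three dimensions, that angles are added as information increases. For an agent that can steer towards the goal, the exact frontier now follows from the entropy bound of Leighton et al. [4]. Neither work gives the performance available with a given number of angles.

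Related counting questions arise in channel capacity and rational inattention [5, 6], where even the growth of the number of points used is hard to determine [7, 8]. The closest result to ours that we know is by Guinard and Korman [9]. They showed that the best random walk with $k$ step lengths covers a cycle of $n$ sites in time $n^{1+1/(2k-1)}$, up to logarithms. Their walker has no feedback. Ours chooses each turn according to its heading, so it can aim large turns and exploit arithmetic relations between its angles.

We find the high-information frontier, up to constant factors, for every number of angles and every dimension. An explicit ladder of angles attains it, and we prove that no choice of angles and rates does better. Two and three dimensions behave very differently. In the plane, each new angle roughly halves the gap to the exponent of directed steering, while in space this gap closes only as $1/K$.

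## Results

The heading is a unit vector $x$ in $d\ge2$ dimensions, at angle $\theta$ from the gradient, with rotational diffusion $D_r$. A turn by $a\in(0,\pi]$ moves it to a uniformly random point at angular distance $a$. We write $M_af(x)$ for the mean of $f$ over such points. These are the undirected turns of [2]: the roll angle is uncontrolled in three dimensions, and $\pm a$ are equally likely in two. We count $\pm a$ as one angle.

A strategy consists of angles $a_1,\dots,a_K$ and measurable rates $\lambda_k(x)\ge0$. Writing $M_k=M_{a_k}$, its steady state $p$ is a weak solution of
$$
D_r\nabla^2p+\sum_k(M_k-1)J_k=0,\qquad J_k=\lambda_kp. \tag{1}
$$
The mean turn rates are $\nu_k=\langle\lambda_k\rangle$, and we take their sum $R$ to be finite. As in [2], the climbing speed and information rate are
$$
\frac v{v_0}=\langle\cos\theta\rangle,\qquad i=\sum_k\Big\langle\lambda_k\ln\frac{\lambda_k}{\nu_k}\Big\rangle . \tag{2}
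$$
We call $1-v/v_0$ the deficit. Let $i_K(\varepsilon)$ and $R_K(\varepsilon)$ be the infima of $i$ and $R$ over strategies with at most $K$ angles and deficit at most $\varepsilon$. Both the angles and the rates are optimised for each $\varepsilon$. Finally, define
$$
m=d-1,\qquad q=m/2,\qquad [K]=1+q+\dots+q^{K-1}.
$$

**Theorem 1.** *Fix $d\ge2$ and $K\ge1$. As $\varepsilon\to0$,*
$$
i_K(\varepsilon)\asymp D_r\,\varepsilon^{-\beta}\ln\frac1\varepsilon,\qquad R_K(\varepsilon)\asymp D_r\,\varepsilon^{-\beta},\qquad \beta=q+\frac1{[K]}, \tag{3}
$$
*where $\asymp$ means equality up to factors depending only on $d$ and $K$. Both orders are attained by one strategy, with bounded rates depending only on $\theta$. The lower bound on $R$ also holds if the timing and choice of turns depend on the entire past.*

Equivalently, the smallest deficit at a large information rate $i$ is of order $[\ln(i/D_r)/(i/D_r)]^{1/\beta}$, with these exponents:

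| $1/\beta$ | $K=1$ | $K=2$ | $K=3$ | $K=4$ | general $K$ |
|---|---|---|---|---|---|
| $d=2$ | 2/3 | 6/7 | 14/15 | 30/31 | $1-1/(2^{K+1}-1)$ |
| $d=3$ | 1/2 | 2/3 | 3/4 | 4/5 | $1-1/(K+1)$ |

Directed steering has exponent 1 [2, 4]. Since $\beta$ decreases strictly with $K$, having $K+1$ angles eventually beats having $K$ by a power of $\varepsilon$. The exponent converges geometrically in $K$ in every dimension except three.

The statement about $R$ applies to the setting of Strong et al. [10], where information is free but each turn costs a time $\tau$. If the agent is frozen while it turns, its relative speed is $\langle\cos\theta\rangle/(1+\tau R)$, with averages taken over swimming time [2]. Minimising $\varepsilon+\tau R_K(\varepsilon)$ shows that the best deficit with $K$ angles is
$$
1-v/v_0\asymp(D_r\tau)^{1/(1+\beta)}\qquad\text{as }D_r\tau\to0,
$$
with or without memory.

## A ladder of angles

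We first explain the exponent informally, leaving proofs to the appendices. For $a\le\pi/2$ we can write $M_a-1=G_a\nabla^2$, where $G_a$ is convolution with a non-negative kernel of range $a$ and mass of order $a^2$. Equation (1) then integrates to
$$
D_r\,p+\sum_kG_kJ_k=\text{constant}. \tag{4}
$$
This is a steady-state version of the potential method for martingales [11].

A fast strategy has a peak in $p$ of width $\sigma\sim\sqrt\varepsilon$ and height $\sigma^{-m}$. By (4), the turns must fill the rest of the sphere up to the same level. Large turns do this at a low rate, but are too coarse to fill the region beside the peak. Suppose that $a_1\sim\sigma$, and that angle $a_k$ fills the region out to distance $a_{k+1}$, with $a_{K+1}=1$. Then
$$
\nu_k\sim D_r\,\sigma^{-m}\,a_{k+1}^m/a_k^2 .
$$
Making these rates equal gives
$$
a_k=a_1^{[K+1-k]/[K]},\qquad \nu_k\sim D_r\,\sigma^{-m-2/[K]}\sim D_r\,\varepsilon^{-\beta}. \tag{5}
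$$
A typical turn reports that the heading is somewhere rarely occupied, and costs of order $\ln(1/\varepsilon)$ nats.

In three dimensions the angles (5) form a geometric progression. In two, each ratio $a_{k+1}/a_k$ is the square of the one before, a pattern also seen in the schedules of batched bandit problems [12]. Appendix B builds exact solutions of (1) on these ladders.

## Few angles suffice in two dimensions

Directed steering in the plane needs $i\approx D_r/2\varepsilon$. Undirected turns can match this order with a very slowly growing repertoire.

**Theorem 2.** *Let $d=2$. There are absolute constants $c,C,\varepsilon_0>0$ such that, for $\varepsilon<\varepsilon_0$ and all $K\ge1$,*
$$
i_K(\varepsilon)\ge c\,D_r\,\varepsilon^{-1-1/(2^{K+1}-2)},
$$
*while $i_K(\varepsilon)\le CD_r/\varepsilon$ whenever $K\ge\log_2\log_2(1/\varepsilon)$. Hence for any fixed $C'\ge C$, the least number of angles giving $i_K(\varepsilon)\le C'D_r/\varepsilon$ is $\log_2\ln(1/\varepsilon)+O(1)$.*

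The lower bound cannot rest on the sizes of the angles alone. A large turn can land exactly on the goal, and several large turns can add up to a small one. We encode all such relations in a lattice of dimension $K+1$. A fast strategy forces this lattice to contain a chain of sublattices, each with covolume bounded in terms of the square of the previous one (appendix C.2). This resembles the doubly exponential volume bounds for lattice polytopes with interior lattice points [13, 14].

## Arbitrary manoeuvres in three dimensions

Real turns are noisy, and a manoeuvre with a broad distribution of angles contains many scales at once. Could it replace several rungs of the ladder?

Define a *manoeuvre* to be any probability distribution $\mu_k$ of turn angles, with the direction still uniform. Then (1) holds with $M_k=\int M_a\,\mu_k(da)$. We measure information between the heading and the angle actually turned, as in [2]; the formula is (A3) below. Tumbles, noisy flicks and power-law distributions are all included.

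**Theorem 3.** *Let $d=3$. There are absolute constants $c,C,\varepsilon_0>0$ such that, for $\varepsilon<\varepsilon_0$ and all $K\ge1$, every strategy with $K$ manoeuvres and deficit at most $\varepsilon$ has*
$$
\min(i,R)\ge c\,D_r\,\varepsilon^{-1-1/K}\big/\ln^3(1/\varepsilon).
$$
*For $K\le\frac12\log_2(1/\varepsilon)$, sharp angles achieve $i_K(\varepsilon)\le CKD_r\,\varepsilon^{-1-1/K}\ln(1/\varepsilon)$.*

Thus shaping the distributions cannot improve the exponent. Taking logarithms also shows that, for any fixed $b\ge3$, the number of manoeuvres needed for $i\le D_r\varepsilon^{-1}\ln^b(1/\varepsilon)$ is of order $\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$.

The proof, in appendix D, uses a product of commuting resolvents to control all the manoeuvres with one test function. Such products are familiar from the potential theory of multiparameter Markov processes [15].

## Conclusion

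In this model the value of an extra turn angle depends strongly on dimension. In the plane, three angles already give exponent $14/15$. A swimmer in three dimensions needs fourteen manoeuvres to reach the same exponent, however they are shaped. This suggests that, when information is plentiful, the pressure to enlarge a repertoire persists much longer for swimmers than for crawlers.

These results concern orders of magnitude at high information rates, far from the regime of *E. coli* in shallow gradients [3]. They do not identify the exact optimiser or its number of angles. They also require the direction of each turn to be random, so agents with a fixed handedness or a controlled roll angle are not covered. Our bounds on turn frequency allow memory, but our bounds on information do not. It remains open how the repertoire affects the transfer entropy cost of [4], and whether broad manoeuvres can improve the exponent in two dimensions.

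## Appendix A. Steady states and turn fluxes

We set $D_r=1$, give the sphere total volume 1, and take $\varepsilon$ small. Positive constants $c,C$ may change from line to line. They depend only on $d$ unless stated otherwise.

### A.1 Averaging operators

Let $\alpha(s)\propto\sin^{m-1}s$ be the density of the distance from a fixed point to a uniformly random point. The divergence theorem gives
$$
\partial_sM_sf(x)=\frac1{\alpha(s)}\int_{\operatorname{dist}(x,y)<s}\nabla^2f(y)\,dy .
$$
Integrating up to $a\le\pi/2$, we obtain
$$
M_a-1=G_a\nabla^2, \tag{A1}
$$
where the kernel of $G_a$ is $\int_t^a ds/\alpha(s)$ at distance $t<a$, and zero beyond. Its mass is $\gamma_a\asymp a^2$. Thus $B_a=G_a/\gamma_a$ is an averaging operator of range $a$, whose kernel is at least $ca^{-m}$ within distance $a/2$. A subscript $k$ on these objects stands for $a_k$.

Operators whose kernels depend only on distance act as scalars on the spherical harmonics of each degree. They are self-adjoint, and commute with each other and with $\nabla^2$.

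We call a function *even* if it is invariant under the antipodal map $x\mapsto-x$. On even functions $M_a=M_{\hat a}$, where $\hat a=\min(a,\pi-a)$. We write $|x|=\min(\theta,\pi-\theta)$ for the distance to the nearer pole.

### A.2 Fluxes, with or without memory

For the lower bounds, $p$ may be any probability measure and the $J_k$ any finite non-negative measures. Put $J(da,dx)=\sum_k\mu_k(da)J_k(dx)$, where $\mu_k$ is a point mass for a sharp angle. Let $\nu$ be its marginal in $a$, which has mass $R$. Stationarity means
$$
\int\nabla^2h\,dp=\int(h-M_ah)\,dJ\qquad\text{for all smooth }h. \tag{A2}
$$
For memoryless strategies the information rate is
$$
i=\int u\ln u\;d\nu\,dp=\int(u\ln u-u+1)\,d\nu\,dp,\qquad u=\frac{dJ}{d(\nu\otimes p)}. \tag{A3}
$$
This reduces to (2) for distinct sharp angles.

Now let the times and types of turns depend on the past, with each outcome drawn afresh. Define the deficit and $R$ as upper limits of expected time averages. Let $p^t$ be the expected occupation measure up to time $t$, and $J_k^t$ the expected counting measure of the starting points of turns of type $k$, both divided by $t$. By Dynkin's formula, these satisfy (A2) with error at most $2\sup|h|/t$. If $R<\infty$, a weakly convergent subsequence gives an exact solution with no larger deficit or turn rate. Our lower bounds on $R$ use only (A2), so they hold with memory.

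### A.3 Information limits the flux

Very small turns can be frequent and yet cheap, so we discount them. For a scale $b$, define
$$
s_b(a)=\min(1,\hat a^2/b^2),\qquad \Phi_b=\int s_b\,dJ,\qquad \Phi_b(r)=\int_{|x|>r}s_b\,dJ .
$$

**Lemma.** *There are constants $C_0,b_0,C$ such that, if the deficit is at most $\varepsilon$ and $C_0\sqrt\varepsilon\le b\le b_0$, then*
$$
b^{-2}+\Phi_b\le C\,\Phi_b(b), \tag{A4}
$$
$$
b^{-2}+\Phi_b\le C\min(i,R),\qquad \Phi_b(r)\le \frac{C\,i}{\ln(r/b)}\quad\text{for }r>b. \tag{A5}
$$

*Proof.* Since $1-\cos\theta\ge\theta^2/5$, we have
$$
p(|x|\ge r)\le5\varepsilon/r^2. \tag{A6}
$$
Take $h=\chi(|x|/b)$, where $\chi$ is smooth, non-decreasing, equal to $t^2$ on $[0,4]$ and constant on $[5,\infty)$. Everywhere $|\nabla^2h|\le Cb^{-2}$, and hence $|M_ah-h|\le Cs_b(a)$, by (A1) and the boundedness of $h$.

For $|x|\le b$ we also have $\nabla^2h\ge2b^{-2}$ and $M_ah-h\ge cs_b(a)$. When $\hat a\le3b$, the latter follows from (A1), because $\nabla^2h\ge2b^{-2}$ throughout $|x|\le4b$. When $\hat a>3b$, every landing point is at least $2b$ from both poles, so $M_ah-h\ge3$.

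Substituting in (A2) gives
$$
0\ge\big(c-5C/C_0^2\big)b^{-2}+c\,\Phi_b-C\,\Phi_b(b).
$$
For large $C_0$ this proves (A4), and hence the bound by $R$.

Next use the inequality $tu\le(u\ln u-u+1)+e^t$, with $e^t=r^2/5\varepsilon$. Multiply by $s_b(a)\mathbf 1_{|x|>r}$ and integrate against $\nu\otimes p$. The bracket is non-negative, so (A3) and (A6) give
$$
\Phi_b(r)\,\ln(r^2/5\varepsilon)\le i+\Phi_b .
$$
At $r=b$ the logarithm is at least $\ln(C_0^2/5)$. For large $C_0$, inserting this in (A4) and absorbing $\Phi_b$ gives $b^{-2}+\Phi_b\le Ci$. The same display at general $r$ then gives the last claim. ∎

## Appendix B. Exact ladder strategies

### B.1 Construction

Take angles with $a_{k+1}\ge2a_k$ and $a_K\le1$, and let $a_{K+1}$ denote any number $\ge1$. Put $\ell=a_1^{-m}$ and
$$
U_k=\ell\,\mathbf 1_{\theta\le4a_{k+1}}\quad(0\le k<K),\qquad U_K=\ell .
$$
With $B_0$ and $B_{K+1}$ both the identity, define
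$$
S_k=B_kB_{k+1}U_k\quad(0\le k\le K),\qquad j_k=\frac{B_{k+1}U_k-B_{k-1}U_{k-1}}{\gamma_k}\quad(1\le k\le K).
$$
Then $j_k\ge0$. Indeed, the subtracted term is at most $\ell$ and vanishes for $\theta>5a_k$. The first term equals $\ell$ for $\theta\le3a_{k+1}$, or everywhere if $k=K$.

Commutativity gives $G_kj_k=S_k-S_{k-1}$. Since $S_K=\ell$, it follows that
$$
S_n+\sum_{k>n}G_kj_k=\ell\qquad(0\le n\le K). \tag{B1}
$$
From the supports we also have
$$
j_k\le\frac{C\ell}{a_k^2},\qquad \int j_k\le\frac{C\ell\,a_{k+1}^m}{a_k^2},\qquad \int\theta^2S_k\le C\ell\,a_{k+1}^{m+2},\qquad \int S_0\ge c. \tag{B2}
$$

Choose weights $w_n\ge0$ with $w_0=1$, $w_K>0$ and $\sum_n w_n\le2$. Set
$$
p=\frac1Z\sum_nw_nS_n,\qquad J_k=\frac{j_k}Z\sum_{n<k}w_n,\qquad \lambda_k=J_k/p,
$$
where $Z\ge c$ normalises $p$. Summing (B1) with these weights gives (4), and hence (1). The rates are bounded and depend only on $\theta$, so $p$ is the unique steady state of a well-defined process. Finally,
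$$
i\le\sum_k\nu_k\ln\frac{\sup\lambda_k}{\nu_k}. \tag{B3}
$$

### B.2 Upper bounds in Theorems 1 and 3

Use the angles (5) with $a_1=c\sqrt\varepsilon$ and $a_{K+1}=1$. Take $w_K=a_1^{m+2}$, and all intermediate weights zero. By (B2) the deficit is at most $Ca_1^2\le\varepsilon$.

Since $[n+1]=1+q[n]$, every ratio $a_{k+1}^m/a_k^2$ equals $a_1^{-2/[K]}$. Hence $\nu_k\le C\varepsilon^{-\beta}$. Also $Zp\ge a_1^2$, so $\lambda_k\le Ca_1^{-m-4}$. Using (B3) and $\nu\ln(1/\nu)\le1$, we get
$$
R\le CK\varepsilon^{-\beta},\qquad i\le CK\varepsilon^{-\beta}\ln(1/\varepsilon).
$$
The condition $a_{k+1}\ge2a_k$ holds for fixed $K$ once $\varepsilon$ is small. For $d=3$ it holds whenever $K\le\frac12\log_2(1/\varepsilon)$.

### B.3 Upper bound in Theorem 2

Let $m=1$ and $s=c\sqrt\varepsilon$. Put $a_k=sb_k$ with $b_k=2^{2^k+2k}$, and let $K$ be the last index with $a_K\le1$. Then $K\le\log_2\log_2(1/\varepsilon)$. Take $w_n=b_{n+1}^{-4}$ for $n\ge1$. By (B2), the deficit is at most $Cs^2\le\varepsilon$, and
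$$
y_k:=s^2\nu_k\le C\,b_{k+1}/b_k^2\le C\,4^{-k}.
$$

For $k<K$, the flux $j_k$ is supported in $\theta\le5a_{k+1}$, where $S_{k+1}=\ell$. For $k=K$ we use $S_K=\ell$. In either case $Zp\ge\ell\,b_{k+2}^{-4}$ on the support of $j_k$, so $\lambda_k\le Cb_{k+2}^4/s^2$. With $y\ln(1/y)\le\sqrt y$, equation (B3) gives
$$
i\le s^{-2}\sum_k\Big[y_k\ln(Cb_{k+2}^4)+\sqrt{y_k}\Big]\le Cs^{-2}\sum_k2^{-k}\le C/\varepsilon .
$$

## Appendix C. Lower bounds for $K$ angles

### C.1 Reduction to smooth fluxes

Put $\sigma=C_0\sqrt\varepsilon$, where we may assume $C_0^2\ge20$. Also put
$$
r=\sigma^{1-\delta},\qquad\delta=\min\big(2^{-K-1},\,1/(2[K])\big).
$$

First average $p$ and the $J_k$ with their antipodal images. This replaces each angle by $\hat a_k$, and reversals drop out. By (A1), equation (4) holds.

Next apply $QB_\sigma$ to (4), where $Q$ averages with a smooth radial kernel of range $\sigma$. For each angle $a<\sigma$, use the identity
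$$
B_\sigma G_a=G_\sigma\,(\gamma_a/\gamma_\sigma)\,B_a .
$$
This converts its flux into a flux at angle $\sigma$, with mass multiplied by $\gamma_a/\gamma_\sigma\le Cs_\sigma(a)$. No mass moves further than $2\sigma$.

After relabelling, and padding with zero fluxes, we have angles $\sigma\le a_1\le\dots\le a_K\le\pi/2$ and smooth, even, non-negative $p,J_k$ satisfying (4). They obey
$$
\int p=1,\qquad\int_{|x|\le3\sigma}p\ge\tfrac34,\qquad \sigma^{-2}+\sum_k\int J_k\le I, \tag{C1}
$$
$$
\sum_k\int_{|x|>r}J_k+\sum_{k:\,a_k>r}\int J_k\le I/L. \tag{C2}
$$
In terms of the original $i$ and $R$, we may take either
$$
(I,L)=\big(C\min(i,R),\,1\big)\qquad\text{or}\qquad(I,L)=\big(C_K\,i,\,\ln(1/\sigma)\big).
$$
The first choice follows directly from (A5). For the second, the first sum in (C2) is at most $C\Phi_\sigma(r/2)$. The other sum is at most $\Phi_r\le C\Phi_r(r)\le C\Phi_\sigma(r)$, by (A4). Both are then bounded by (A5).

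The two lower bounds in Theorem 1 will therefore follow from
$$
I/L\ge c_K\,\sigma^{-2\beta}. \tag{C3}
$$

### C.2 Two dimensions

Even functions live on the circle $\mathbb R/\pi\mathbb Z$, and in this section $\theta$ is a signed coordinate on it. Let $T=I\sigma^2\ge1$ and $A=\sqrt T$. Write $e_1,\dots,e_K,e$ for the standard basis of $\mathbb R^K\times\mathbb R$, and define the lattice of relations
$$
\Gamma=\Big\{(n,y)\in\mathbb Z^K\times\mathbb R:\ \sum_kn_ka_k+\sigma y/A\in\pi\mathbb Z\Big\}.
$$
A $\Gamma$-periodic function $f$ defines a function on the circle by $h(\theta)=f(z)$, where $z=(A\theta/\sigma)e$. It satisfies $h(\theta\pm a_k)=f(z\pm e_k)$.

Let $V$ be a subspace spanned by vectors of $\Gamma$, with $e\notin V$. The projection of $\Gamma$ onto $V^\perp$ is a lattice. Let $\Lambda$ be the length of its shortest non-zero vector, and let $\omega\in(0,1]$ be the length of the projection of $e$.

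**Claim.** *For every such $V$,*
$$
\Lambda\le\frac{12A}\omega\qquad\text{and}\qquad\Lambda\le12A\max\Big(\frac r\sigma,\frac1{L\omega}\Big). \tag{C4}
$$

*Proof.* Both statements are trivial unless $\Lambda\ge12A\omega$, so assume this. Let $f(z)=F(\operatorname{dist}(z,V+\Gamma))$, where $F(0)=0$ and
$$
F'(t)=\begin{cases}t/(3A\omega),&0\le t\le3A\omega,\\ 1,&3A\omega\le t\le\Lambda/4,\\ 2-4t/\Lambda,&\Lambda/4\le t\le\Lambda/2,\\ 0,&t\ge\Lambda/2.\end{cases}
$$
The open balls of radius $\Lambda/2$ about the projected lattice points are disjoint, so $f$ has a Lipschitz gradient. As a function on $V^\perp$, its Hessian has eigenvalues $F''$ and $F'/t\ge0$. The Hessian is therefore at least $-4/\Lambda$, and $f$ is convex within distance $\Lambda/4$ of the origin.

It follows that $h''=A\omega/(3\sigma^2)$ for $|\theta|<3\sigma$. Elsewhere,
$$
h''\ge-\frac4\Lambda\Big(\frac{A\omega}\sigma\Big)^2\ge-\frac{A\omega}{3\sigma^2}.
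$$
Since $e_k$ is a unit vector, we also have $h-M_kh\le2/\Lambda$ everywhere. As $p$ is smooth, we may use $h$ in (A2). With (C1), this gives
$$
\frac{A\omega}{6\sigma^2}\le\int p\,h''=\sum_k\int J_k\,(h-M_kh)\le\frac{2I}\Lambda=\frac{2A^2}{\Lambda\sigma^2},
$$
which is the first bound.

For the second, suppose $\Lambda\ge12Ar/\sigma$. When $|\theta|\le r$, the points $z$ and $z\pm e_k$ project to within $Ar/\sigma+1\le\Lambda/4$ of the origin. Convexity then gives $h-M_kh\le0$. Only the flux outside radius $r$ contributes positively, so by (C2) we can replace $I$ with $I/L$ in the upper bound. ∎

Now build a chain of subspaces, starting from $V_0=\{0\}$. As long as $e\notin V_j$, obtain $V_{j+1}$ by adjoining a vector of $\Gamma$ whose projection has the shortest length $\Lambda_j$. The process stops at some index $j_*\le K+1$. Let $\Delta_j$ be the covolume of $\Gamma\cap V_j$ in $V_j$. A shortest vector is primitive, so
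$$
\Delta_0=1,\qquad\Delta_{j+1}=\Delta_j\Lambda_j .
$$

Every sublattice of $\mathbb Z^K$ has covolume at least 1 in its span, because its Gram determinant is a positive integer. For $j<j_*$, deleting the last coordinate maps $\Gamma\cap V_j$ injectively into $\mathbb Z^K$, and multiplies volumes in $V_j$ by $\omega_j$. For $j=j_*$, the same map has kernel $(\pi A/\sigma)\mathbb Ze$. Hence
$$
\omega_j\Delta_j\ge1\quad(j<j_*),\qquad \Delta_{j_*}\ge\pi A/\sigma. \tag{C5}
$$

The first bound in (C4) now gives $12A\Delta_{j+1}\le(12A\Delta_j)^2$. Thus $12A\Delta_{j_*}\le(12A)^{2^{K+1}}$, and (C5) yields
$$
(144\,T)^{2^K-1}\ge\frac\pi{12\sigma}. \tag{C6}
$$
This step used neither $r$ nor (C2), and with the first choice of $I$ no constant depends on $K$. It proves the lower bound in Theorem 2.

To recover the logarithm, fix $K$ and put $X=144T/L$. By (C6) and the choice of $\delta$, for small $\sigma$ we have $X\ge1$ and $r/\sigma\le12A/L$. We show by induction that
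$$
\Delta_j\le\bar\Delta_j:=\frac L{12A}\,X^{2^{j-1}}\qquad(1\le j\le j_*).
$$
For $j=1$ we have $\omega_0=1$, so $\Delta_1\le12A=\bar\Delta_1$. For the inductive step, $\bar\Delta_j\ge12A$, so the second bound in (C4) and (C5) give $\Lambda_j\le12A\bar\Delta_j/L$. Hence $\Delta_{j+1}\le12A\bar\Delta_j^2/L=\bar\Delta_{j+1}$.

Finally, $\pi A/\sigma\le\bar\Delta_{K+1}$ rearranges to $X^{2^K-1}\ge\pi/(12\sigma)$. Since $2\beta=2+1/(2^K-1)$, this is (C3). ∎

### C.3 Three or more dimensions

Here $m\ge2$, and constants may depend on $K$. The proof uses the fact that a few consecutive turns erase all structure finer than their size.

For $F\ge0$, let $\|F\|_a$ be the largest mean of $F$ over a ball of radius $a$. Volume doubling, and the lower bound on the kernel of $B_a$, give
$$
\|F\|_b\le C\|F\|_a\quad(b\ge a),\qquad\|F\|_a\le C\sup B_aF. \tag{C7}
$$

For $a\le\pi/2$, the eigenvalue of $M_a$ on harmonics of degree $l$ has modulus at most $C(1+la)^{-(m-1)/2}$. This is the Jacobi polynomial estimate [16, Theorem 7.32.2], with both parameters equal to $(m-2)/2$. These harmonics have multiplicity at most $C(1+l)^{m-1}$. The kernel of $M_a^5$ is therefore bounded by
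$$
C\sum_l(1+l)^{m-1}(1+la)^{-5(m-1)/2}\le Ca^{-m}.
$$
It has range at most $5a$, so
$$
M_a^5F\le C\|F\|_a. \tag{C8}
$$

For $0\le k\le K$, separate the small turns from the large ones by defining
$$
S_k=p+\sum_{j\le k}G_jJ_j,\qquad F_k=\sum_{j>k}J_j,\qquad N_k=\sum_{j>k}M_j,\qquad W_k=\sum_{n=0}^{5K-1}N_k^nS_k .
$$
Put $Y_k=\|F_k\|_{a_{k+1}}$, with $Y_K=0$, and $H_k=\max W_k$. Since $W_k\ge S_k\ge p$, equation (C1) gives $H_k\ge cH$, where $H=\sigma^{-m}$.

By (4),
$$
\nabla^2S_k=\sum_{j>k}(1-M_j)J_j\ge(1-N_k)F_k .
$$
Applying the positive operator $\sum_nN_k^n$ gives $\nabla^2W_k\ge F_k-N_k^{5K}F_k$. Each product in the expansion of $N_k^{5K}$ contains some $M_j$ at least five times, and its other factors are averages. Thus (C7) and (C8) give
$$
\nabla^2W_k\ge F_k-CY_k. \tag{C9}
$$
We use this inequality in two ways.

*Bounding $Y_{k-1}$ by $H_k$.* For $k\ge1$, apply $B_k$ to (C9). By (A1),
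$$
B_kF_k\le(M_k-1)W_k/\gamma_k+CY_k\le H_k/\gamma_k+CY_k .
$$
Also $B_kJ_k\le S_k/\gamma_k\le H_k/\gamma_k$. Since $F_{k-1}=J_k+F_k$, (C7) gives
$$
Y_{k-1}\le C\big(H_k/a_k^2+Y_k\big). \tag{C10}
$$

*Bounding $H_k$ by $Y_k$.* By (A1) and (C9), $W_k\le M_sW_k+Cs^2Y_k$. Averaging over a ball of radius $t\le\pi/2$, and using $\int W_k\le C\int S_k$, we get
$$
H_k\le Ct^{-m}\int S_k+Ct^2Y_k. \tag{C11}
$$
For $k=0$ we have $\int S_0=1$. Taking $t$ to be a large multiple of $\sigma$ gives
$$
Y_0\ge cH/\sigma^2. \tag{C12}
$$

For $k\ge1$, write $I'=I/L$. Then $\int S_k\le C(H_kr^m+a_k^2I')$. To see this, note that $p$ has mass at most $CH_kr^m$ by (C1). Turns with $a_j\le r$ that start in $|x|\le r$ contribute a function bounded by $H_k$ and supported in $|x|\le2r$. All other turns contribute mass at most $\gamma_kI'$, by (C2). Hence, for some constant $C_1$,
$$
H_k\le C_1t^{-m}\big(H_kr^m+a_k^2I'\big)+C_1t^2Y_k .
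$$
Choose $t^m=2C_1(r^m+a_k^2I'/H_k)$, which makes the first term $H_k/2$. There are three cases.

- If $t>\pi/2$, then $H_k/a_k^2\le CI'$, because $r$ is small.
- If $t\le\pi/2$ and $r^m\ge a_k^2I'/H_k$, then $H_k\le Cr^2Y_k$.
- Otherwise $H_k/a_k^2\le CI't^{-m}$, and $t^2Y_k\ge cH$.

Since $a_k\ge\sigma$, in every case
$$
H_k/a_k^2\le C\Big[I'+(r/\sigma)^2Y_k+I'\,(Y_k/H)^q\Big]. \tag{C13}
$$

Now put $z_k=1+Y_k/H$ and $\rho=\max(I'/H,\sigma^{-2\delta})\ge1$. As $q\ge1$, equations (C10) and (C13) give
$$
z_{k-1}\le C\rho\,z_k^{\,q},\qquad z_K=1 .
$$
Thus $z_0\le C\rho^{[K]}$, and (C12) forces $\rho\ge c\,\sigma^{-2/[K]}$. Because $\delta<1/[K]$, for small $\sigma$ the maximum defining $\rho$ must be $I'/H$. Hence $I'\ge c\,\sigma^{-m-2/[K]}$, which is (C3). This completes the proof of Theorem 1. ∎

## Appendix D. Lower bound for arbitrary manoeuvres

Here $d=3$, and all constants are absolute. Put $\sigma^2=C_2\,\varepsilon\ln(1/\varepsilon)$, with $C_2$ chosen below. Let $s_k=\int s_\sigma\,d\mu_k$, so that $\Phi_\sigma=\sum_ks_k\nu_k$. A manoeuvre with $s_k=0$ is a reversal. It acts trivially on the even functions used below, and we omit it.

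We construct a test function that has positive Laplacian near the poles, and that no manoeuvre can lower by much.

### D.1 A product of resolvents

Let $P_l$ be the Legendre polynomials. We use the inequalities
$$
1-P_l(\cos\theta)\le \frac{l(l+1)\theta^2}4,\qquad|P_l(\cos\theta)|\le\Big(\frac2{\pi l\sin\theta}\Big)^{1/2}. \tag{D1}
$$
The first follows from $|P_l'|\le l(l+1)/2$ on $[-1,1]$. The second is Bernstein's inequality [16, Theorem 7.3.3].

Let $n=\lfloor1/(3\sigma)\rfloor$, so that $2n(2n+1)\le\sigma^{-2}$. Summing over even $l\le n$, define
$$
Z=\sum_l(2l+1)\ge c\,\sigma^{-2},\qquad\varphi=\frac1Z\Big[\sum_l(2l+1)P_l(\cos\theta)\Big]^2 .
$$
This is an even probability density, with value $\varphi(0)=Z$ at the pole. Products of Legendre polynomials have non-negative Legendre coefficients. Hence $\varphi=\sum_l(2l+1)\varphi_lP_l$, over even $l\le2n$, with $0\le\varphi_l\le1$.

Define $t>0$ by $(1+2t)^K=2^{-15}Z$, and set
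$$
f=\prod_k\Big[1+\frac t{s_k}(1-M_k)\Big]^{-1}\varphi .
$$
Each factor is a geometric series in $M_k$ with positive coefficients, and the factors commute. Removing any one of them leaves a non-negative function. Therefore
$$
M_kf-f\le(s_k/t)\,f\qquad\text{for every }k.
$$

By (D1), the eigenvalues of $1-M_k$ in even degrees $l\le2n$ lie in $[0,2s_k]$. So the coefficients of $f$ satisfy $(1+2t)^{-K}\varphi_l\le f_l\le1$. In particular $\max f=f(0)\ge2^{15}$.

On the belt $|x|\ge\pi/4$, (D1) gives $|P_l|\le1/8$ for $l\ge64$. There $f\le64^2+f(0)/8\le f(0)/4$. The function $g=1-f/f(0)$ therefore satisfies
$$
g-M_kg\le\frac{s_k}t,\qquad|\nabla^2g|\le\sigma^{-2},\qquad g\le\tfrac14\ \text{ on }|x|\le\sigma,\qquad g\ge\tfrac34\ \text{ on }|x|\ge\tfrac\pi4. \tag{D2}
$$
The middle two statements follow from $f_l\ge0$, the bound $l(l+1)\le\sigma^{-2}$, and (D1).

### D.2 Joining to a subharmonic function

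Define
$$
U(\theta)=\int_0^\theta\frac{1-\cos\min(s,\sigma)}{\sigma^2\sin s}\,ds .
$$
Then $\nabla^2U=\sigma^{-2}\mathbf 1_{\theta<\sigma}$ for $\theta<\pi$, and $U(3\pi/4)\asymp\ln(1/\sigma)$. Put $\kappa=1/(4U(3\pi/4))$, so that $c/\ln(1/\varepsilon)\le\kappa\le1$. On $\theta\le3\pi/4$, the function $u=\frac14+\kappa U$ is subharmonic and lies in $[\frac14,\frac12]$. Our test function is
$$
h(x)=\max\big(u(|x|),\,g(x)\big).
$$

We claim that $h-M_kh\le s_k/t$ everywhere. At points where $h=g$, this follows from (D2) and $h\ge g$. Any other point has $|x|<\pi/4$, and by evenness we may take $\theta<\pi/4$. The ball of radius $\hat a\le\pi/2$ about it lies in $\theta\le3\pi/4$. In that region $h\ge u(\theta)$, by definition on the cap and by (D2) on the belt. Thus $M_ah(x)\ge M_{\hat a}u(x)\ge u(x)=h(x)$ for every $a$, proving the claim.

Next, $\nabla^2h\ge-\sigma^{-2}$ as a distribution. On each open hemisphere $h$ is the maximum of two functions with this property, and near the equator it equals $g$. On $|x|<\sigma$ we have $h=u$, and so $\nabla^2h=\kappa\sigma^{-2}$.

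Smooth $h$ with a radial kernel of range $\sigma/2$. The two global inequalities persist, and the Laplacian still equals $\kappa\sigma^{-2}$ on $|x|<\sigma/2$. By (A6), the mass of $p$ outside this set is at most $20\varepsilon/\sigma^2$, which is below $\kappa/4$ if $C_2$ is large. Stationarity (A2) then gives
$$
\frac\kappa{2\sigma^2}\le\frac{\Phi_\sigma}t .
$$
Combining this with (A5) and the definition of $t$, we obtain
$$
C\min(i,R)\ge\sigma^{-2}+\Phi_\sigma\ge\frac{\kappa(1+2t)}{4\sigma^2}\ge\frac{c}{\varepsilon\ln^2(1/\varepsilon)}\Big(\frac c{\varepsilon\ln(1/\varepsilon)}\Big)^{1/K}\ge\frac{c\,\varepsilon^{-1-1/K}}{\ln^3(1/\varepsilon)} .
$$
Together with appendix B.2, this proves Theorem 3. ∎
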